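\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Proof for Hierarchical Federated Learning with Mobile Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng et al.\ bounded the convergence error of hierarchical federated learning (HFL) in networks where users lose updates by moving between access points. Their proof solves two coupled inequalities for the drift of the local and cluster models. We give a short proof that needs neither: a single drift estimate is cancelled by a term already present in the descent inequality. For the process analyzed in their proof, which discards updates iteration by iteration, we obtain the full theorem with the same learning rates and with constants no larger. Bounded gradients and independent user movements are not needed. Their algorithm description differs from that process, because it discards whole rounds. For this version, our argument proves the stated bound whenever the staying probability is at least $1/3$, and a corrected bound for every positive staying probability. An example shows that a correction is necessary.
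\end{abstract}

\begin{IEEEkeywords}
Hierarchical federated learning, user mobility, local SGD, non-convex optimization
\end{IEEEkeywords}

\section{Introduction}

Federated learning trains a shared model by averaging updates that users compute on their own data \cite{mcmahan}. In hierarchical federated learning (HFL), edge access points (APs) aggregate these updates often and a cloud server aggregates the APs less often \cite{liu}. For static users and non-convex losses, Wang et al.\ \cite{hsgd} analyze this scheme by separating the drift of users from their cluster and the drift of clusters from the global model.

Feng, Yang, Hu, Zhao, Quek and Min \cite{feng} brought mobility into this analysis. Their main result, \cite[Theorem~1]{feng}, bounds the average squared gradient in terms of the probability that a user stays with its AP. Later work treats convex losses when users may upload to a new AP \cite{chen}, and the interaction of mobility with data heterogeneity \cite{dong}.

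A different technique is available for identically distributed (IID) data. Wang and Joshi \cite{coop} keep the squared local gradients in the descent inequality and use them to absorb the drift. Castiglia, Das and Patterson \cite{mll} extend this approach, using a weighted norm, to static hierarchies in which each worker takes a step with a probability above $2-\sqrt2$. We borrow both the absorption device and the weighted norm from these papers.

Three things lengthen the proof in \cite{feng}. \textit{First}, it follows \cite{hsgd} in tracking two drifts, one of which feeds into the other. \textit{Second}, each drift is bounded in terms of itself and the data divergences, and the resulting inequalities must be solved. \textit{Third}, lost updates are treated as extra noise, which calls for bounded gradients and independence between users. We observe that the theorem already allows an additive divergence term, and that once this term is paid the IID technique applies. Clusters then matter only in one variance computation. Our contributions are the following.
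\begin{itemize}
\item We prove \cite[Theorem~1]{feng} in a sharper form for the process used in its original proof (Theorem~\ref{thm:main} and Corollary~\ref{cor:feng}). The argument uses the divergence assumption once and has no recursion to solve.
\item We adapt the argument to the literal description of Algorithm~1 in \cite{feng}, which the original proof does not cover. The original bound follows for staying probabilities of at least $1/3$ (Theorem~\ref{thm:round} and Corollary~\ref{cor:round}).
\item We show that, under this literal description, the original bound can fail for small staying probabilities (Proposition~\ref{prop:example}).
\end{itemize}
References to statements in \cite{feng} are to its arXiv version. We do not consider the separate MACFL algorithm proposed there.

\section{System Model}

This section fixes the network, the weights and the two ways of modeling lost updates.

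\subsection{Network Setup}
There are $M$ users, $N$ APs and one cloud server. User $m$ has a loss $F_m:\mathbb R^d\to\mathbb R$ and a weight $\alpha_m\ge0$, with $\sum_m\alpha_m=1$. The objective is $f=\sum_m\alpha_mF_m$. An edge round consists of $\kappa_1$ local iterations, and a cloud round consists of $K=\kappa_1\kappa_2$ local iterations. For an iteration $t$, we write
\[
t_0=K\lfloor t/K\rfloor,\qquad t_1=\kappa_1\lfloor t/\kappa_1\rfloor
\]
for the starts of the current cloud round and edge round.

\subsection{User Mobility Model}
At iteration $t$, the users are partitioned into random clusters $\mathcal C_1^t,\dots,\mathcal C_N^t$. As in \cite{feng}, the network is in equilibrium: the members of a cluster change, but its weight
\begin{equation}\label{eq:mass}
\alpha_{c_n}=\sum_{m\in\mathcal C_n^t}\alpha_m>0
\end{equation}
is a constant. A user $m\in\mathcal C_n^t$ has weight $\alpha_m^c=\alpha_m/\alpha_{c_n}\ge\alpha_m$ within its cluster. Put
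\[
S=\sum_m\alpha_m^2,\qquad A=\sum_m\alpha_m(\alpha_m^c-\alpha_m),\qquad B=\sum_m\alpha_m(1-\alpha_m^c),
\]
so that $A+B=1-S$. These sums appear as constants in the bound of \cite{feng}, and we too take them to be constant. For example, $\alpha_m=1/M$ gives $S=1/M$, $A=(N-1)/M$ and $B=(M-N)/M$.

An indicator $I_m^t\in\{0,1\}$ records whether the gradient of user $m$ at iteration $t$ is kept. Its mean is the staying probability $p\in(0,1]$, denoted by $p_s$ in \cite{feng}. That paper uses the indicators in two ways.
\begin{itemize}
\item \textit{Per-iteration model.} New indicators are drawn at every iteration, and a discarded gradient changes no model. This is the process in the proof of \cite[Theorem~1]{feng}. Indeed, the first display of Appendix~B there multiplies each local step by its indicator, and step (c) of the second display uses independence across iterations.
\item \textit{Per-round model.} A user takes all $\kappa_1$ local steps, and one indicator decides whether they are uploaded. This is how Algorithm~1 is described in \cite[Section~III-A]{feng}.
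\end{itemize}
Section~\ref{sec:main} treats the first model and Section~\ref{sec:round} the second.

\section{HFL with Per-Iteration Dropout}\label{sec:main}

\subsection{Algorithm Description}
All models start at a common point $x^0$. We take it to be deterministic; for a random start, condition on $x^0$ and average the bounds. The learning rate is $\eta>0$.

\subsubsection{Local Update}
If $\kappa_1$ divides $t$, each user $m\in\mathcal C_n^t$ first replaces its model $w_m^t$ by the cluster model $z_n^t$. At every iteration it computes a mini-batch gradient $g_m^t$ of $F_m$ at $w_m^t$ and sets
\begin{equation}\label{eq:local}
w_m^{t+1}=w_m^t-\eta I_m^tg_m^t.
\end{equation}

\subsubsection{Edge Update}
The cluster model, which is virtual between edge aggregations, follows
\begin{equation}\label{eq:edge}
z_n^{t+1}=z_n^t-\eta\sum_{m\in\mathcal C_n^t}\alpha_m^cI_m^tg_m^t.
\end{equation}

\subsubsection{Cloud Update}
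The averaged global model, written $\bar{\mathbf w}_g^t$ in \cite{feng}, is $x^t=\sum_n\alpha_{c_n}z_n^t$. If $K$ divides $t$, every $z_n^t$ is reset to $x^t$ before the users download it. The reset preserves the average, so for all $t$
\begin{equation}\label{eq:cloud}
x^{t+1}=x^t-\eta\sum_m\alpha_mI_m^tg_m^t.
\end{equation}

\subsection{Convergence Analysis}
Write $g_m^t=h_m^t+e_m^t$, where $h_m^t=\nabla F_m(w_m^t)$. Let $\mathcal F_t$ be the $\sigma$-field generated by the clusters up to time $t$, the mini-batches before time $t$, and the indicators drawn before $I^t=(I_m^t)_m$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $I^t$. We assume the following.
\begin{itemize}
\item \textit{(A1) Smoothness:} each $\nabla F_m$ is $L$-Lipschitz, and $f\ge f_{\inf}$.
\item \textit{(A2) Staying probability:} $\E[I_m^t\mid\mathcal F_t]=p$ for every $m$.
\item \textit{(A3) Sampling noise:} given $\mathcal G_t$, the errors $e_1^t,\dots,e_M^t$ are independent, have mean zero, and have second moments at most $\sigma^2$.
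\item \textit{(A4) Divergences:} the cluster losses $f_n=\sum_{m\in\mathcal C_n^t}\alpha_m^cF_m$ satisfy, for all $w$,
\[
\sum_n\alpha_{c_n}\|\nabla f_n(w)-\nabla f(w)\|^2\le\epsilon_g^2,\qquad
\sum_{m\in\mathcal C_n^t}\alpha_m^c\|\nabla F_m(w)-\nabla f_n(w)\|^2\le\epsilon_c^2 .
\]
\end{itemize}
In \cite{feng}, (A4) is displayed with uniform averages but is applied in the weighted form above. The two forms agree for uniform weights, and Section~\ref{sec:weights} shows that the weighted form is needed in general. We use (A4) only through the decomposition of a variance into its parts within and between clusters (cf.\ \cite{hsgd}), which gives
\begin{equation}\label{eq:div}
\sum_m\alpha_m\|\nabla F_m(w)-\nabla f(w)\|^2\le\epsilon^2:=\epsilon_g^2+\epsilon_c^2 .
\end{equation}

For families $X=(X_m)_m$ and $Y=(Y_m)_m$ of random vectors, define
\[
\overline X=\sum_m\alpha_mX_m,\qquad
\langle X,Y\rangle_\alpha=\E\sum_m\alpha_m\langle X_m,Y_m\rangle,\qquad
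\|X\|_\alpha^2=\langle X,X\rangle_\alpha .
\]
A single vector is treated as a constant family, and $I^tX$ means $(I_m^tX_m)_m$. By (A1), (A3) and induction, all iterates have finite second moments.

As in the proofs of \cite{feng}, $T\ge1$ counts local iterations. We bound
\[
\theta=\frac1T\sum_{t=0}^{T}\E\|\nabla f(x^t)\|^2 ,
\]
which dominates the averages over both $1\le t\le T$ and $0\le t<T$. All our bounds contain the term
\[
R=\frac{2[f(x^0)-f_{\inf}]}{\eta pT}+\eta L\sigma^2S .
\]

\begin{lemma}\label{lem:descent}
For every $t$,
\begin{align*}
\E\|\nabla f(x^t)\|^2+(1-\eta L)\|h^t\|_\alpha^2
\le{}&\frac{2}{\eta p}\E[f(x^t)-f(x^{t+1})]+\eta L\sigma^2S\\
&+\big(\epsilon+L\|w^t-x^t\|_\alpha\big)^2 .
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:descent}.
\end{IEEEproof}

This is the usual descent inequality. A term in $\|h^t\|_\alpha^2$ also arises in \cite[Appendix~A]{feng}, where it is dropped. Keeping it lets us bound the drift by the local gradients themselves.

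\begin{lemma}\label{lem:drift}
For every $t$, with $H_t=\sum_{s=t_0}^{t-1}\|h^s\|_\alpha$,
\[
\|w^t-x^t\|_\alpha\le\eta\sigma\sqrt{p(KA+\kappa_1B)}+\eta H_t .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:drift}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
In the per-iteration model, assume (A1)--(A4) and $\eta<1/(\sqrt{12}LK)$. Then
\begin{equation}\label{eq:main}
\theta\le R+4\epsilon^2+2\eta^2L^2p\sigma^2(KA+\kappa_1B).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:drift} and the inequality
\begin{equation}\label{eq:three}
(r_1+r_2+r_3)^2\le4r_1^2+2r_2^2+4r_3^2
\end{equation}
bound the last term of Lemma~\ref{lem:descent} by $4\epsilon^2+2\eta^2L^2p\sigma^2(KA+\kappa_1B)+4\eta^2L^2H_t^2$. Now sum over $0\le t<T$. By Cauchy--Schwarz and $1+\dots+(K-1)\le K^2/2$,
\begin{equation}\label{eq:sumH}
\sum_{t<T}H_t^2\le\sum_{t<T}(t-t_0)\sum_{s=t_0}^{t-1}\|h^s\|_\alpha^2\le\frac{K^2}{2}\sum_{t<T}\|h^t\|_\alpha^2 .
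\end{equation}
Since $2\eta^2L^2K^2<1/6<1-\eta L$, the local gradients on the left absorb those on the right. The function values telescope. Finally, smoothness gives $f_{\inf}\le f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$, and $\eta pL\le1$, so
\[
\frac{2}{\eta p}\E[f(x^0)-f(x^T)]\le\frac{2}{\eta p}[f(x^0)-f_{\inf}]-\E\|\nabla f(x^T)\|^2 .
\]
Moving the last term to the left and dividing by $T$ proves \eqref{eq:main}.
\end{IEEEproof}

\textbf{Remark 1:} \textit{The proof allows any dependence among the indicators of different users. This is useful because keeping the cluster weights exactly constant couples the users' movements.}

\textbf{Remark 2:} \textit{The term $4\epsilon^2$ does not vanish as $\eta\to0$, just as in \cite{feng}. For static users, the bound of \cite{hsgd} is stronger in this respect.}

\begin{corollary}[Theorem~1 of Feng et al.]\label{cor:feng}
Under the hypotheses of Theorem~\ref{thm:main}, let $a=\eta^2L^2p^2\kappa_1^2\kappa_2^2$ and $b=\eta^2L^2p^2\kappa_1^2$. For every $G\ge0$, and in particular for the gradient bound $G$ assumed in \cite{feng},
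\begin{align}
\theta\le{}&R+\frac{4(1-6a)}{1-12a}\epsilon_g^2
+4\left[1+\frac{6b(1-8a)}{(1-12a)(1-12b)}\right]\epsilon_c^2\nonumber\\
&+\frac{8L^2\eta^2\kappa_1p\,(\sigma^2+(1-p)G^2)}{1-12a}
\left[2\kappa_2A+\frac{1-8a}{1-12b}B\right].\label{eq:feng}
\end{align}
\end{corollary}
\begin{IEEEproof}
Since $0\le b\le a<1/12$, each of $\frac{1-6a}{1-12a}$, $\frac1{1-12a}$ and $\frac{1-8a}{(1-12a)(1-12b)}$ is at least $1$. The right side of \eqref{eq:feng} is therefore at least
\begin{equation}\label{eq:floor}
R+4\epsilon^2+8\eta^2L^2p\sigma^2(2KA+\kappa_1B),
\end{equation}
which is at least the right side of \eqref{eq:main}.
\end{IEEEproof}

\section{HFL with Per-Round Dropout}\label{sec:round}

We now turn to the literal description of Algorithm~1 in \cite{feng}. This section and the next are not needed for Corollary~\ref{cor:feng}.

\subsection{Algorithm Description}
Clusters and indicators are now constant within an edge round: $\mathcal C_n^t=\mathcal C_n^{t_1}$ and $I^t=I^{t_1}$. We have $I_m^t=1$ exactly when user $m$ starts the next round at the same AP. The local update \eqref{eq:local} becomes
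\[
w_m^{t+1}=w_m^t-\eta g_m^t,
\]
while \eqref{eq:edge} and \eqref{eq:cloud} are unchanged.

Assumptions (A1)--(A4) keep their form, with $\mathcal F_t$ containing the indicators of completed rounds only. Thus (A2) holds if, given the history at the start of a round, each user stays with probability $p$ and the movements are independent of that round's mini-batches.

\subsection{Convergence Analysis}
There are two new effects. The local noise is no longer thinned by the indicators, and $x^t$ is correlated with $I^t$. The latter is again absorbed by the local gradients.

\begin{theorem}\label{thm:round}
In the per-round model, assume (A1)--(A4) and $\eta<1/(\sqrt{12}LK)$. Then, with $q=1-p$,
\begin{equation}\label{eq:round}
\theta\le R+4\epsilon^2+\eta^2L^2\sigma^2\Big[2pKA+(\kappa_1-1)\big(A+B+\tfrac52qS\big)\Big].
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:round}.
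\end{IEEEproof}

\begin{corollary}\label{cor:round}
Under the hypotheses of Theorem~\ref{thm:round}, the bound \eqref{eq:feng} holds if $p\ge1/3$. It holds for all $p\in(0,1]$ if $\sigma=0$ or $\kappa_1=1$.
\end{corollary}
\begin{IEEEproof}
We compare \eqref{eq:round} with \eqref{eq:floor}. The cases $\sigma=0$ and $\kappa_1=1$ are immediate. If $q>0$, every user can change cluster. Two clusters cannot both have weight above $1/2$, so $\alpha_m\le1/2$ for all $m$, and $S\le1/2\le A+B$. Hence $qS\le q(A+B)$ in all cases. For $p\ge1/3$ we have $1+\frac52q\le8p$. The bracket in \eqref{eq:round} is then at most $2pKA+8p\kappa_1(A+B)\le8p(2KA+\kappa_1B)$.
\end{IEEEproof}

\section{Performance on a Scalar Example}

This section shows that Corollary~\ref{cor:round} cannot hold for all $p$ without further conditions. The example adapts the piecewise quadratic loss of Woodworth et al.\ \cite{woodworth}. Its mechanism is the iterate bias studied by Glasgow, Yuan and Ma \cite{glasgow}.

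\subsection{Settings}
Take $d=1$, $x^0=0$, $\kappa_1=2$, $\kappa_2=1$ and $\eta=1/8$. Let
\[
f(w)=\int_0^w\phi(u)\,du,\qquad
\phi(u)=\begin{cases}\min\{u,1\},&u\ge0,\\ \max\{u/2,-1\},&u<0.\end{cases}
\]
Then $L=1$, $f(x^0)=f_{\inf}=0$ and $\eta<1/(\sqrt{12}LK)$.

\subsection{Impact of the Staying Probability}
Give each user two samples with losses $f(w)\pm w$, one of which is drawn uniformly and independently at each iteration. Thus $F_m=f$, $\sigma=G=1$ and $\epsilon_g=\epsilon_c=0$. Use uniform weights and two clusters of equal size. Pair the users across the clusters, and let each pair swap places independently with probability $1-p$ in each round. Then \eqref{eq:mass} and (A1)--(A4) hold.

\begin{proposition}\label{prop:example}
In the per-round model, this example has $\liminf_{T\to\infty}\theta\ge2^{-15}$ for every $p\in(0,1]$ and every even $M$. For $M=2^{14}$ and $p=2^{-19}$, the right side of \eqref{eq:feng} is at most $2^{-16}$ for every $T$.
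\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{ap:example}.
\end{IEEEproof}

The proof uses only the mean of each indicator, so it also applies to \eqref{eq:cloud} with independent indicators. Since $|\phi|\le1$, omitting an endpoint from the sum defining $\theta$ does not change the conclusion. We do not claim that the threshold $1/3$ is optimal.

\subsection{Impact of the Weights}\label{sec:weights}
Now take $N=1$, $p=1$ and exact gradients. Give weight $1/2$ to two users with losses $f(w)\pm w$, and weight zero to $M-2$ users with loss $f$. Equation \eqref{eq:psi} below and the argument following it apply unchanged, so $\liminf_{T\to\infty}\theta\ge2^{-15}$. Uniform averages in (A4) would allow $\epsilon_g=0$ and $\epsilon_c^2=2/M$, making the right side of \eqref{eq:feng} tend to zero as $M\to\infty$. For general weights, (A4) must therefore be read in its weighted form.

\section{Conclusion}
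The HFL convergence bound of Feng et al.\ follows from one descent inequality and one direct drift estimate. For the process in their proof, this gives the whole theorem under weaker assumptions. When entire rounds are discarded, the stated bound holds for $p\ge1/3$ and can fail for small $p$, while \eqref{eq:round} holds for every $p\in(0,1]$.

\appendices

\section{Proof of Lemma~\ref{lem:descent}}\label{ap:descent}
Put $v^t=\nabla f(x^t)$. By (A3), Jensen's inequality and (A2),
\begin{equation}\label{eq:second}
\E\|\overline{I^tg^t}\|^2=\E\|\overline{I^th^t}\|^2+\sum_m\alpha_m^2\E\|I_m^te_m^t\|^2\le p\|h^t\|_\alpha^2+p\sigma^2S .
\end{equation}
Apply the $L$-smoothness of $f$ to \eqref{eq:cloud} and take expectations. Since $v^t$ is $\mathcal G_t$-measurable, the noise drops out of the linear term, and we get
\begin{equation}\label{eq:smooth}
\frac2p\langle v^t,I^th^t\rangle_\alpha\le\frac{2}{\eta p}\E[f(x^t)-f(x^{t+1})]+\eta L\|h^t\|_\alpha^2+\eta L\sigma^2S .
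\end{equation}
Both $v^t$ and $h^t$ are $\mathcal F_t$-measurable, so by (A2) the left side equals
\[
2\langle v^t,h^t\rangle_\alpha=\E\|v^t\|^2+\|h^t\|_\alpha^2-\|h^t-v^t\|_\alpha^2 .
\]
Inserting $\nabla F_m(x^t)$ between $h_m^t$ and $v^t$, and using (A1) and \eqref{eq:div}, gives $\|h^t-v^t\|_\alpha\le L\|w^t-x^t\|_\alpha+\epsilon$. The lemma follows.

\section{Proof of Lemma~\ref{lem:drift}}\label{ap:drift}
Fix $t$. All models agree at time $t_0$. A user $m\in\mathcal C_n^{t_1}$ inherits the updates of AP $n$ before $t_1$ and makes its own afterwards. Hence
\begin{equation}\label{eq:unroll}
w^t-x^t=-\eta\sum_{s=t_0}^{t-1}Q_s(I^sh^s)-\eta\sum_{s=t_0}^{t-1}Q_s(I^se^s),
\end{equation}
where, for $m\in\mathcal C_n^{t_1}$ and $X_{n,s}=\sum_{k\in\mathcal C_n^s}\alpha_k^cX_k$,
\[
(Q_sX)_m=\begin{cases}X_{n,s}-\overline X,&s<t_1,\\ X_m-\overline X,&s\ge t_1.\end{cases}
\]
By \eqref{eq:mass}, in both cases $Q_sX$ is a family minus its weighted mean. Thus
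\begin{equation}\label{eq:var}
\|Q_sX\|_\alpha^2=\begin{cases}\E\sum_n\alpha_{c_n}\|X_{n,s}\|^2-\E\|\overline X\|^2,&s<t_1,\\ \|X\|_\alpha^2-\E\|\overline X\|^2,&s\ge t_1.\end{cases}
\end{equation}
Jensen's inequality gives $\|Q_sX\|_\alpha\le\|X\|_\alpha$, so the first sum in \eqref{eq:unroll} has norm at most $H_t$.

The terms of the second sum are orthogonal. For $s<s'$, their inner product is the expectation of a linear function of $e^{s'}$ with $\mathcal G_{s'}$-measurable coefficients, and so vanishes by (A3). To check the measurability, note that the clusters at time $t_1$ are known if $s'\ge t_1$, and enter only through the constants $\alpha_{c_n}$ if $s'<t_1$.

For $X=I^se^s$, the products of different users in \eqref{eq:var} also vanish by (A3). This leaves
\[
\|Q_s(I^se^s)\|_\alpha^2=\begin{cases}
\E\sum_m\alpha_m(\alpha_m^c-\alpha_m)I_m^s\|e_m^s\|^2\le p\sigma^2A,&s<t_1,\\
\E\sum_m\alpha_m(1-\alpha_m)I_m^s\|e_m^s\|^2\le p\sigma^2(A+B),&s\ge t_1.
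\end{cases}
\]
The second sum in \eqref{eq:unroll} therefore has squared norm at most $p\sigma^2[(t-t_0)A+(t-t_1)B]\le p\sigma^2(KA+\kappa_1B)$. The triangle inequality completes the proof.

\section{Proof of Theorem~\ref{thm:round}}\label{ap:round}
Put $j=t-t_1$. We adjust the two lemmas and then sum as before.

\textit{Descent.} The family $h^t$ is still $\mathcal F_t$-measurable and $v^t$ is still $\mathcal G_t$-measurable, so \eqref{eq:second} and \eqref{eq:smooth} hold. Although $v^t$ need not be $\mathcal F_t$-measurable, $v^{t_1}$ is. By (A2),
\[
\delta_t:=2\langle v^t,h^t\rangle_\alpha-\frac2p\langle v^t,I^th^t\rangle_\alpha=\frac2p\langle v^t-v^{t_1},(p-I^t)h^t\rangle_\alpha .
\]
Lemma~\ref{lem:descent} thus holds with $\delta_t$ added to its right side. We have $\|(p-I^t)h^t\|_\alpha=\sqrt{pq}\,\|h^t\|_\alpha$. Summing \eqref{eq:cloud}, and using the orthogonality of the noise and the two estimates in \eqref{eq:second}, gives
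\[
\|v^t-v^{t_1}\|_\alpha\le\eta L\sqrt p\,\Big(\sigma\sqrt{jS}+\sum_{s=t_1}^{t-1}\|h^s\|_\alpha\Big).
\]
The Cauchy--Schwarz and Young inequalities now yield
\begin{equation}\label{eq:delta}
\delta_t\le3\eta^2L^2\sigma^2qjS+\tfrac13\|h^t\|_\alpha^2+\eta L\sum_{s=t_1}^{t-1}\big(\|h^s\|_\alpha^2+\|h^t\|_\alpha^2\big).
\end{equation}
Each iteration shares its edge round with $\kappa_1-1$ others. The last term of \eqref{eq:delta} therefore sums over $t<T$ to at most $\eta L(\kappa_1-1)\sum_{t<T}\|h^t\|_\alpha^2$.

\textit{Drift.} In \eqref{eq:unroll}, only the terms with $s\ge t_1$ change. They become $h^s-\overline{I^sh^s}$ and $e^s-\overline{I^se^s}$, and they satisfy
\begin{align*}
\|h^s-\overline{I^sh^s}\|_\alpha^2&=\|h^s\|_\alpha^2-2p\,\E\|\overline{h^s}\|^2+\E\|\overline{I^sh^s}\|^2\le2\|h^s\|_\alpha^2,\\
\|e^s-\overline{I^se^s}\|_\alpha^2&=\E\sum_m\alpha_m(1-\alpha_mI_m^s)\|e_m^s\|^2\le\sigma^2(1-pS).
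\end{align*}
The noise terms are orthogonal for the same reason as before, so
\[
\|w^t-x^t\|_\alpha\le\eta\sigma\sqrt{pKA+j(1-pS)}+\sqrt2\,\eta H_t .
\]

\textit{Summation.} Apply \eqref{eq:three}, \eqref{eq:sumH} and \eqref{eq:delta}, and collect the local gradients on the left. The coefficient of $\sum_{t<T}\|h^t\|_\alpha^2$ is
\[
1-\eta L\kappa_1-\tfrac13-4\eta^2L^2K^2>0,
\]
so this sum can be dropped. Apart from $\eta L\sigma^2S$, the noise contributed by iteration $t$ is
\[
\eta^2L^2\sigma^2\big[2pKA+2j(1-pS)+3qjS\big]=\eta^2L^2\sigma^2\big[2pKA+2j\big(A+B+\tfrac52qS\big)\big].
\]
The average of $2j$ over $0\le t<T$ is at most $\kappa_1-1$. Telescoping as in Theorem~\ref{thm:main} gives \eqref{eq:round}.

\section{Proof of Proposition~\ref{prop:example}}\label{ap:example}
Let $y_r=x^{2r}$. Every user starts round $r$ at $y_r$, so
\begin{equation}\label{eq:psi}
\E[y_{r+1}-y_r]=-\eta p\,\E\psi(y_r),\qquad
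\psi(y)=\phi(y)+\frac12\sum_{\pm}\phi\big(y-\eta\phi(y)\pm\eta\big).
\end{equation}
Both $\phi$ and $y\mapsto y-\eta\phi(y)$ are $1$-Lipschitz, so $\psi$ is $2$-Lipschitz. Also $\psi(0)=1/32$ and $\psi\ge-2$. On $[-2,1]$ we have $|y|\le2|\phi(y)|$, and outside this interval $|\phi(y)|=1$. Hence
\[
\psi(y)\ge\tfrac1{32}-4|\phi(y)|\quad\text{for all }y.
\]

Every gradient used by a user lies in $[-2,2]$, and is non-positive at points below $-2$. If $y_r\le-3$, both gradients of the round are evaluated below $-2$, so $y_{r+1}\ge y_r$. Otherwise $y_{r+1}\ge-3-4\eta$. It follows that $y_r\ge-4$ for all $r$. Summing \eqref{eq:psi} over $r<J$ now gives $\eta p\sum_{r<J}\E\psi(y_r)\le4$, and so
\[
\frac1J\sum_{r<J}\E|\phi(y_r)|\ge\frac1{128}-\frac1{\eta pJ}.
\]
By Cauchy--Schwarz, the average of $\E\phi(y_r)^2$ has lower limit at least $2^{-14}$. Half of all iterations are even, so $\liminf_{T\to\infty}\theta\ge2^{-15}$.

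In \eqref{eq:feng}, we have $R=1/(8M)$ and $a=b=p^2/16\le1/16$. Thus $1/(1-12a)\le4$, and the last bracket is at most $2(A+B)\le2$. The right side is therefore at most $1/(8M)+4p$, which equals $2^{-16}$ for $M=2^{14}$ and $p=2^{-19}$.

\end{document}
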